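# Approximate Dynamic Programming for a Mean-field Game of Traffic Flow: Measure Data, Bounds for All Time, and Infinitely Many Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns while traffic moves must be able to run indefinitely. Tirumalai and Baras proposed such a controller, an ODE-PDE system of approximate dynamic programming (ADP). Their existence and uniqueness theorem covers finite times, $H^2$ initial densities, finitely many weights and a smoothed feedback. We prove existence and uniqueness for every finite initial measure, with either the smoothed or the exact feedback. With finitely many weights, the density becomes $H^1$ at once, and the solution enters a bounded set that does not depend on the initial weights.

For a $C^1$ congestion kernel and initial weights of finite loss, the system with infinitely many weights is also well posed, and it is the limit of the finite systems. A dissipative estimate then holds uniformly in the number of weights if and only if the discount factor avoids an explicit sequence.

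For kernels of mean zero, the original scheme cannot converge to a solution of the game. We correct a sign and the basis. For a small $C^1$ kernel and enough weights, the corrected scheme converges exponentially from every probability measure and all initial weights, at every learning rate. With the exact feedback, its limit is a quasi-optimal approximation of the stationary mean-field game. The smallness assumption cannot be dropped.

## 1. Introduction

Controls for a large fleet of vehicles are easier to design from the distribution of the fleet than from its individual members. Mean-field games [9] are built on this idea, and they have been applied to road traffic, for instance in [5].

Tirumalai and Baras [13] proposed a way to compute such a control online. The Fourier weights of an approximate value function descend the squared residual of the Hamilton-Jacobi-Bellman-Isaacs (HJB-I) equation. Meanwhile, the traffic density moves under the resulting feedback.

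Theorem 1 of [13] assumes $K<\infty$ modes in each variable, a smoothed feedback, and an $H^2$ initial density satisfying a Neumann condition. It gives a unique weak solution with density in $C([0,T];H^1)$ for each finite $T$. The estimates depend on $K$ and grow exponentially in $T$. That paper reports apparent divergence for some initializations, and it leaves stability and the limit $K\to\infty$ open.

**Objective:** Solve the ADP system for arbitrary initial traffic, with estimates that survive the limits $T\to\infty$ and $K\to\infty$.

**Summary of problem.** Three features make this difficult. Noise acts only on the speed, which is reflected at two barriers. The loss is not convex in the weights, and it changes as the density moves. Finally, when $K=\infty$ the drift of the density is not known to be continuous, and the nonlinearity in the weight equation is critical for the energy estimate.

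**Method of proof.** We estimate the forward Kolmogorov (FK) equation using only a bound on its drift. For large weights the Hamiltonian is close to a positively homogeneous one, so coercivity of the loss reduces to a nonlinear eigenvalue problem that we solve explicitly. For $K=\infty$, we compare an arbitrary solution with a Galerkin limit for a short time, and then restart. Convergence in time follows from a compactness argument and a local monotonicity inequality.

**Novelty and Contributions.** The closest result is Theorem 1 of [13], and we know of no later improvement of it. Our Theorem 1 contains it and does not use it.

Mouzouni [10] studies convergence to equilibrium in games with nondegenerate noise, where the value function is computed exactly at each instant. Zhang, Chen and Di [14] update a value function and a population together in discrete time. Residual descent for a single nonlinear PDE is analyzed in [3, 6, 11]. The principle that an invertible linearization excludes spurious critical points appears in [3, 6], and we use it here. Smoothing for kinetic equations with a boundary in position, rather than in speed, is treated in [4]. Other borrowed tools are credited where they are used.

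**Summary.** We prove the following.

1. The system of [13] is well posed for measure data, and for finite $K$ its weights never diverge. For $C^1$ kernels it is also well posed at $K=\infty$ (Theorem 1).
2. For $C^1$ kernels, we determine exactly when its dissipative estimate is uniform in $K$ (Theorem 2).
3. For kernels of mean zero, including the one simulated in [13], its loss has a positive lower bound independent of $K$ (Proposition 1).
4. For small $C^1$ kernels and large $K$, a corrected scheme converges globally and approximates the stationary system (Theorem 3). Large kernels can have several equilibria (Proposition 2).

**Notation.** Let $\mathbb T=\mathbb R/\mathfrak L\mathbb Z$ and $Y=\mathbb T\times[0,s]$, where $s$ is the speed limit. Points of $Y$ are written $y=(x,v)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and product on $Y$ or $(0,s)$, and $\|\cdot\|_p$ for the $L^p$ norm. The finite signed measures on $Y$ form the space $\mathcal M$, with total variation norm $\|\cdot\|_1$. The probability measures form $\mathcal P$.

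The *model parameters* are the positive numbers $\mathfrak L,s,\epsilon,\alpha,\beta,\gamma,u_{max},w_{max}$, with $\kappa:=u_{max}-w_{max}>0$. Unless stated otherwise, constants $c,C>0$ depend only on these and on upper bounds for $\|\phi\|_\infty$ and $\|\rho_0\|_1$, where $\phi$ is the kernel and $\rho_0$ the initial measure.

## 2. Problem Formulation

We recall the model of [13]. A vehicle obeys
$$dx_t=v_t\,dt,\qquad dv_t=(u_t+w_t)\,dt+\nu(v_t)\,dl_t+\sqrt{2\epsilon}\,dW_t,\tag{1}$$
where $\nu\,dl$ reflects the speed into $[0,s]$. The control $|u|\le u_{max}$ minimizes, and the disturbance $|w|\le w_{max}$ maximizes, the cost
$$\mathbb E\int_0^\infty e^{-\alpha t}\Big(\frac{u_t^2}2-\frac{w_t^2}{2\gamma^2}+v_t\,g[\rho](x_t)\Big)dt,\qquad g[\rho](x):=\int_Y\phi(x,x')\,d\rho(x',v')-\frac1\beta .$$
The congestion kernel $\phi:\mathbb T^2\to\mathbb R$ is bounded and Borel.

We allow two feedback laws, written as functions of the co-state $p$.

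- In the *exact feedback*, $u(p)$ and $w(p)$ are the projections of $-p$ and $\gamma^2p$ onto their constraint intervals.
- In the *smoothed feedback* of [13], $u(p)=-u_{max}\tanh p$ and $w(p)=w_{max}\tanh(\gamma^2p)$.

In either case put $b=u+w$ and $h=\frac12u^2-\frac1{2\gamma^2}w^2+pb$. Then
$$\begin{gathered}h\text{ is even},\qquad h(0)=b(0)=0,\qquad b\text{ and }h'\text{ are bounded and Lipschitz},\\ h(p)-ph'(p)\text{ and }h(p)+\kappa|p|\text{ are bounded}.\end{gathered}\tag{2}$$
For the smoothed feedback, this follows from the exponential decay of the derivatives of $\tanh$. For the exact feedback, it follows from the identity $h'=b$. Thus the corners of the exact feedback will not obstruct uniqueness.

Let $\mathcal T=v\partial_x+\epsilon\partial_v^2$. The *stationary system* is
$$-\alpha V+\mathcal TV+h(V_v)+v\,g[\rho]=0,\qquad v\rho_x+(b(V_v)\rho)_v=\epsilon\rho_{vv},\qquad \rho\in\mathcal P,\tag{3}$$
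with Neumann conditions in $v$. With the exact feedback, these are the HJB-I and FK equations of an equilibrium of the game whose distribution is constant in time. The discount $e^{-\alpha t}$ produces the term $-\alpha V$, whereas [13] has $+\alpha V$. We treat both signs.

## 3. Approximate Dynamic Programming

Let $\mathcal X_K$ be the space of functions
$$V=\sum_{n,j=0}^{K-1}\Big(A_{nj}\sin\frac{2\pi nx}{\mathfrak L}+B_{nj}\cos\frac{2\pi nx}{\mathfrak L}\Big)\cos\frac{q\pi jv}{s}.$$
The weights $A_{0j}$ multiply zero, and we discard them. The Frobenius product of the remaining weights is written $\langle\cdot,\cdot\rangle_F$. Its norm is equivalent to the $L^2$ norm, uniformly in $K$. Define
$$\begin{aligned}N(V)&=\sigma V+\mathcal TV+h(V_v),&L_V&=\sigma+\mathcal T+h'(V_v)\partial_v,\\ f&=N(V)+vg,&E&=\|f\|^2 .\end{aligned}$$
Here $f$ is the residual and $E$ is the loss. We consider two schemes.

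- The *original scheme* of [13] has $\sigma=\alpha$ and $q=2$.
- The *corrected scheme* has $\sigma=-\alpha$ and $q=1$.

With learning rate $\theta^{-1}>0$ and $g=g[\rho(t)]$, the ADP system is
$$\theta\dot A=-\nabla_AE,\qquad\theta\dot B=-\nabla_BE,\qquad\rho_t+v\rho_x+(b(V_v)\rho)_v=\epsilon\rho_{vv},\qquad\rho_v|_{\partial Y}=0.\tag{4}$$

To include $K=\infty$, we need the domain of $\mathcal T$. For $k\in\frac{2\pi}{\mathfrak L}\mathbb Z$, let $\mathcal T_k=ikv+\epsilon\partial_v^2$ act on $H^2_N=\{u\in H^2(0,s):u'(0)=u'(s)=0\}$. Let $\mathcal D$ consist of the real functions $U=\sum e^{ikx}\hat U_k\in L^2$ with $\hat U_k\in H_N^2$ and $\mathcal TU:=\sum e^{ikx}\mathcal T_k\hat U_k\in L^2$. It is a Hilbert space with
$$\|U\|_{\mathcal D}^2=\|U\|^2+\|\mathcal TU\|^2 .$$
Membership in $\mathcal D$ is what we mean by finite loss.

We call finite combinations of $e^{ikx}\cos(\pi jv/s)$ *polynomials*. They are dense in $\mathcal D$, in $H^1$ and in $C(Y)$. Let $\mathcal X_\infty$ be the closure of $\bigcup_K\mathcal X_K$ in $\mathcal D$. For $q=1$ it is $\mathcal D$. For $q=2$ it consists of the elements of $\mathcal D$ that are symmetric under $v\mapsto s-v$.

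Finally, define the set of *resonant discount factors*
$$\mathcal R=\Big\{\frac{\kappa^2}{4\epsilon}+\epsilon\Big(\frac{2\pi j}{s}\Big)^2:\ j=1,2,\dots\Big\}.$$

## 4. Theoretical Results

Every result in this section holds for both feedback laws.

### 4.1. Existence and Uniqueness

**Definition 1.** A weak solution of (4) with data $(V_0,\rho_0)$ is a pair $(V,\rho)$ with the following properties. The function $V$ lies in $C([0,\infty);L^2)\cap L^2_{loc}([0,\infty);\mathcal X_K)$, and $\rho:[0,\infty)\to\mathcal M$ is weak-\* continuous. If $K=\infty$, then $\rho(t)$ has a density for almost every $t$. For all $t$,
$$\theta\langle V(t)-V_0,\psi\rangle_F=-2\int_0^t\langle f,L_V\psi\rangle\,dr\qquad(\psi\in\mathcal X_K),\tag{5}$$
and, with $a=b(V_v)$,
$$\int\psi\,d\rho(t)-\int\psi\,d\rho_0=\int_0^t\!\!\int(\mathcal T\psi+a\psi_v)\,d\rho(r)\,dr\qquad(\psi\in C^2(Y),\ \psi_v|_{\partial Y}=0).\tag{6}$$

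The same definition applies on finite intervals. The solutions of [13], with their boundary condition read through Green's formula, belong to this class.

**Theorem 1.** *Consider either scheme, with $\theta>0$ and $1\le K\le\infty$. If $K=\infty$, assume $\phi\in C^1$. For every $V_0\in\mathcal X_K$ and $\rho_0\in\mathcal M$, system (4) has exactly one weak solution. It preserves mass and nonnegativity, and $\|\rho(t)\|\le C(t\wedge1)^{-1}\|\rho_0\|_1$. Moreover:*

*(a) If $K<\infty$, then $\rho\in C((0,\infty);H^1)$, and $\rho_v=0$ almost everywhere on $(0,\infty)\times\partial Y$. If also $\rho_0\in H^1$, then $\rho\in C([0,\infty);H^1)$.*

*(b) If $K<\infty$, there are $c_K,C_K>0$, independent of $V_0$ and $\theta$, such that*
$$\|V(t)\|_F\le e^{-c_Kt/\theta}\|V_0\|_F+C_K\qquad(t\ge0),\tag{7}$$
*and $\|\rho(t)\|_{H^1}\le C_K$ for $t\ge1+C_K\theta\log(1+\|V_0\|_F)$.*

*(c) Let $\phi\in C^1$, and let $V_0^K\in\mathcal X_K$ converge to $V_0$ in $\mathcal D$. Then the solutions with data $(V_0^K,\rho_0)$ converge in $L^2\times\mathcal M$, locally uniformly in time, to the solution for $K=\infty$.*

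**Proof. Outline of proof.** Step 0 collects the linear estimates and two properties of the loss. Steps 1 and 2 treat finite $K$. Step 3 passes to the limit, and Step 4 proves uniqueness there.

**Step 0. Preliminary Results.** A *drift* is a Borel function $a$ with $|a|\le\max\{\|b\|_\infty,\|h'\|_\infty,\kappa\}$.

**Lemma 1.** *The map $U\mapsto(U,U_v)$ is compact from $\mathcal D$ to $L^2\times L^2$. For $U\in\mathcal D$ and every drift $a$,*
$$\epsilon\|U_v\|^2\le\|U\|\|U\|_{\mathcal D},\qquad\|U_v\|_4\le C\|U\|_{\mathcal D},\tag{8}$$
$$\|U\|_{\mathcal D}\le C\big(\|\sigma U+\mathcal TU+aU_v\|+\|U\|\big).\tag{9}$$

*Proof.* Let $u\in H_N^2$ and $G=\mathcal T_ku$. The real and imaginary parts of $\langle G,u\rangle$ show that $\epsilon\|u'\|^2$ and $|k|\|\sqrt v\,u\|^2$ are each at most $\|G\|\|u\|$. This gives the first inequality in (8), and (9) follows by Young's inequality.

Let $0<\ell\le s/2$. Comparing $u(v)$ with $u(v+\ell)$ on $(0,\ell)$ gives
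$$\|u\|^2\le C(\ell^2\|u'\|^2+\ell^{-1}\|\sqrt v\,u\|^2).$$
For $k\ne0$, take $\ell=c|k|^{-1/3}$. Together with the identity $\operatorname{Re}\langle G,u''\rangle=\epsilon\|u''\|^2-\operatorname{Re}\langle iku,u'\rangle$, this yields
$$|k|^{2/3}\|u\|+|k|^{1/3}\|u'\|+\|u''\|\le C\|\mathcal T_ku\|.\tag{10}$$
The case $k=0$ is immediate.

Write $U_v=\sum_{k,\,j\ge1}c_{kj}e^{ikx}\sin(\pi jv/s)$. By (10), $\sum(|k|^{2/3}+j^2)|c_{kj}|^2\le C\|U\|_{\mathcal D}^2$. This bound and (10) give compactness. Also $(1+|k|)^{1/2}j^{1/2}\le C(|k|^{2/3}+j^2)$. The one-dimensional embedding $H^{1/4}\subset L^4$, applied in $v$ and then in its Hilbert-valued form in $x$, gives the $L^4$ bound. ∎

Let $y_t=(x_t,v_t)$ solve (1) with $u=w=0$. We may take $v_t=\operatorname{dist}(\xi_t,2s\mathbb Z)$, where $\xi$ is a Brownian motion of variance $2\epsilon t$. By the Feynman-Kac formula, $P_t\psi(y):=\mathbb E_y\psi(y_t)$ is the contraction semigroup $e^{t\mathcal T}$ on $L^2$.

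**Lemma 2.** *The semigroup $P_t$ has a kernel $p_t$, which tends uniformly to $1/|Y|$ as $t\to\infty$. For $0<t\le1$,*
$$p_t\le Ct^{-2},\qquad\|\partial_vP_t\|_{L^2\to L^2}+\|\partial_vP_t\|_{L^\infty\to L^\infty}\le Ct^{-1/2},$$
$$\|P_t\|_{H^1\to H^1}\le C,\qquad\|P_t\|_{L^2\to H^1}\le Ct^{-3/2}.$$
*The same bounds hold for the adjoint $P_t^*$.*

*Proof.* The adjoint is obtained by reflecting $x$, so it suffices to treat $P_t$. We first show that
$$\|e^{t\mathcal T_k}\|_{L^2\to L^2}\le Ce^{-c|k|^{2/3}t}.\tag{11}$$
This is the known enhanced dissipation estimate for a monotone shear; see [1]. We include a short proof.

Let $k\neq0$ and $u(t)=e^{t\mathcal T_k}u_0$, so that $\frac d{dt}\|u\|^2=-2\epsilon\|u'\|^2$. Cut $(0,s)$ into intervals $I=(v_0,v_0+\ell)$ with $\ell=s/\lceil|k|^{1/3}\rceil$. Put $\tau=4\pi/(|k|\ell)$, which is comparable to $\ell^2$. On $I$ let
$$\zeta_r(v)=e^{-ikvr}\big(1-\cos(2\pi(v-v_0)/\ell)\big).$$
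Then $\int_I\zeta_0=\ell$, $\int_I\zeta_\tau=0$, and $|\zeta_r'|\le C/\ell$ for $0\le r\le\tau$. The equation for $u$ gives
$$\int_Iu(t)\zeta_0=\int_Iu(t+\tau)\zeta_\tau+\epsilon\int_0^\tau\!\!\int_Iu'(t+r)\zeta_r'\,dv\,dr.$$
Applying Poincaré's inequality on each $I$ and summing, we get
$$\|u(t)\|^2\le C\tau\big(\|u'(t)\|^2+\|u'(t+\tau)\|^2\big)+C\int_t^{t+\tau}\|u'\|^2dr.$$
Averaging over $t\in(0,\tau)$ gives $\|u(2\tau)\|^2\le C(\|u_0\|^2-\|u(2\tau)\|^2)$. Iteration proves (11).

Next, $\frac d{dt}\|u'\|^2\le2|k|\|u\|\|u'\|$, so
$$\|u'(t)\|\le\|u'(r)\|+|k|t\|u(r)\|\qquad(r\le t).$$
The choice $r=0$ gives the $H^1\to H^1$ bound. There is also an $r\in(t/2,t)$ with $\|u'(r)\|^2\le\|u(t/2)\|^2/(\epsilon t)$. This choice and (11) give the $L^2\to L^2$ and $L^2\to H^1$ bounds.

The Feynman-Kac formula gives $|e^{t\mathcal T_k}u_0|\le e^{t\mathcal T_0}|u_0|$. Split $t$ into thirds, and use the heat bounds on the outer thirds and (11) on the middle one. The kernel of $e^{t\mathcal T_k}$ is then bounded by $C(t\wedge1)^{-1/2}e^{-c|k|^{2/3}t}$. Summing over $k$ gives the limit of $p_t$. For $t\le1$ it also gives $p_t\le Ct^{-2}$ and $|\partial_x^2p_t|\le Ct^{-5}$.

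Since $p_t\ge0$, Glaeser's inequality [7] gives $|\partial_xp_t|^2\le2p_t\sup|\partial_x^2p_t|$. The weight
$$m(y')=1+t^{-2}(v'-v)^4+t^{-6}\operatorname{dist}(x',x+tv)^4$$
satisfies $\mathbb E_ym(y_t)\le C$ and $\int m^{-1}\le Ct^2$. By Cauchy-Schwarz, $\int\sqrt{p_t(y,y')}\,dy'\le Ct$. Hence $\|\partial_xP_t\|_{L^\infty\to L^\infty}\le Ct^{-3/2}$.

Finally, couple two copies of $\xi$, started at $v$ and $v'$, by mirror reflection until they meet. Their expected distance stays equal to $|v-v'|$. They fail to meet by time $t$ with probability at most $C|v-v'|t^{-1/2}$. Therefore
$$\|\partial_vP_t\psi\|_\infty\le Ct^{-1/2}\|\psi\|_\infty+t\|\psi_x\|_\infty .$$
Applying this at time $t/2$ to $P_{t/2}\psi$ gives the remaining bound. ∎

**Lemma 3.** *For every drift $a(t,y)$ and every $\rho_0\in\mathcal M$, equation (6) has a unique weak-\* continuous solution. It is given by a Markov kernel and has the following properties.*

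*(i) $\|\rho(t)\|\le C(t\wedge1)^{-1}\|\rho_0\|_1$. If $\rho_0\in L^2$, then $\|\rho(t)\|\le C\|\rho_0\|$.*

*(ii) If $\rho_0(Y)=0$, then $\|\rho(t)\|_1\le Ce^{-ct}\|\rho_0\|_1$.*

*(iii) Let $\bar\rho$ and $\mu$ be the solutions with drift $\bar a$ and data $\rho_0$ and $|\rho_0|$. Then*
$$\|\rho(t)-\bar\rho(t)\|_1^2\le\frac{\|\rho_0\|_1}{2\epsilon}\int_0^t\!\!\int|a-\bar a|^2\,d\mu(r)\,dr.$$

*(iv) Suppose that $a(t,\cdot)$ vanishes on $\partial Y$ and is Lipschitz, locally uniformly in $t$. Then $\rho$ has the regularity stated in Theorem 1(a). For $t\ge1$, the norm $\|\rho(t)\|_{H^1}$ is bounded in terms of $\|\rho_0\|_1$ and the Lipschitz constant on $[t-1,t]$.*

*Proof.* Let
$$Z_t=\exp\Big(\frac1{\sqrt{2\epsilon}}\int_0^ta(r,y_r)\,dW_r-\frac1{4\epsilon}\int_0^ta(r,y_r)^2dr\Big),\qquad Q_t\psi(y)=\mathbb E_y[Z_t\psi(y_t)].$$
By Girsanov's theorem and Itô's formula [8], $Q_t^*\rho_0$ solves (6).

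Conversely, let $\rho$ be any solution and let $\psi$ be a polynomial. Test (6) with the smooth function $P_{t-r+\eta}\psi$ and let $\eta\downarrow0$. The finitely many modes converge in $H^2_N\subset C^1$, so
$$\int\psi\,d\rho(t)=\int P_t\psi\,d\rho_0+\int_0^t\!\!\int a\,\partial_vP_{t-r}\psi\,d\rho(r)\,dr.\tag{12}$$
If $\rho_0=0$, Lemma 2 gives $\|\rho(t)\|_1\le C\sqrt t\sup_{r\le t}\|\rho(r)\|_1$ for $t\le1$. This proves uniqueness, and so we may restart a solution at any time.

(i) Both $\mathbb EZ_t^2$ and $\mathbb EZ_t^{-1}$ are at most $e^{Ct}$. Hence $|Q_t\psi|^2\le e^{Ct}P_t(\psi^2)$. For $t\le1$ this gives $\|Q_t\|_{L^2\to L^\infty}\le C/t$ and $\|Q_t\|_{L^2\to L^2}\le C$, and (i) follows by duality. For $t>1$, restart at $t-1$.

(ii) Fix $t_1$ with $p_{t_1}\ge1/(2|Y|)$. If $|\Sigma|\ge|Y|/2$, then
$$\tfrac1{16}\le(P_{t_1}1_\Sigma)^2\le e^{Ct_1}Q_{t_1}1_\Sigma .$$
Every Borel set or its complement has this size. So $Q_{t_1}1_\Sigma$ always has oscillation at most $1-c$, and $\|\rho(t_1)\|_1\le(1-c)\|\rho_0\|_1$. Now iterate.

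(iii) For each starting point, the relative entropy of the path law with drift $\bar a$ with respect to that with drift $a$ is at most $\frac1{4\epsilon}\mathbb E^{\bar a}\int_0^t|a-\bar a|^2dr$. Apply Pinsker's inequality, integrate against $|\rho_0|$, and use Cauchy-Schwarz.

(iv) Put $G_{t,r}\varphi=(\partial_vP_{t-r})^*(a(r)\varphi)$. If $\rho(t_0)\in L^2$, then (12) reads
$$\rho(t)=P^*_{t-t_0}\rho(t_0)+\int_{t_0}^tG_{t,r}\rho(r)\,dr .$$
For $\varphi\in H^1$, the product $a\varphi$ has zero trace, so
$$\partial_vG_{t,r}\varphi=-\partial_vP^*_{t-r}(a\varphi)_v,\qquad\partial_xG_{t,r}\varphi=(\partial_vP_{t-r})^*(a\varphi)_x.$$
Thus, for $t-r\le1$, the operator $G_{t,r}$ has norm at most $C(t-r)^{-1/2}$ on both $L^2$ and $H^1$. Here $C$ also depends on the Lipschitz constant. By Lemma 2 and density, $P_t^*$ is strongly continuous on $H^1$. If $\rho(t_0)\in H^1$, Picard iteration therefore gives $\rho\in C([t_0,\infty);H^1)$.

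By interpolation, $P_t^*:H^m\to H^{m+1/4}$ has norm at most $Ct^{-3/8}$ for $0\le m\le3/4$. Factoring $P^*_{(t-r)/2}$ out of $G_{t,r}$ gives the integrable bound $C(t-r)^{-7/8}$ between the same spaces. Starting from (i), four successive applications give the $H^1$ bound at positive times.

Lastly, $\rho_t-\epsilon\rho_{vv}=-v\rho_x-(a\rho)_v$ is square integrable on compact subintervals of $(0,\infty)$. Maximal $L^2$ regularity for the Neumann heat equation in $v$ gives $\rho(t,x,\cdot)\in H_N^2$ for almost every $(t,x)$. ∎

**Lemma 4.** *For every drift $a(y)$, the operator $-\alpha+\mathcal T+a\partial_v:\mathcal D\to L^2$ is invertible, and the inverses are uniformly bounded. In particular, in the corrected scheme,*
$$\|V-\bar V\|_{\mathcal D}\le C\|N(V)-N(\bar V)\|\qquad(V,\bar V\in\mathcal D).\tag{13}$$

*Proof.* Suppose that $\|U_n\|_{\mathcal D}=1$ and $(-\alpha+\mathcal T+a_n\partial_v)U_n\to0$. Pass to a weak limit $U$ and a weak-\* limit $a$. Lemma 1 gives $U\ne0$ and $\mathcal TU+aU_v=\alpha U$.

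Solve (6) with this drift and $\rho_0=U$. By Lemma 3(i) and density, $U$ is an admissible test function. So $\langle\rho(t),U\rangle=e^{\alpha t}\|U\|^2$, which contradicts Lemma 3(i).

This proves a uniform lower bound. Surjectivity follows by the method of continuity from $a=0$. For (13), write $h(V_v)-h(\bar V_v)=a\,(V-\bar V)_v$. ∎

**Lemma 5.** *In the original scheme, let $N_0(V)=\alpha V+\mathcal TV-\kappa|V_v|$. This map has a nontrivial zero in $\mathcal X_K$ if and only if $K=\infty$ and $\alpha\in\mathcal R$. Whenever it has none,*
$$\|V\|_{\mathcal D}\le C_K(\|N(V)\|+1)\qquad(V\in\mathcal X_K).\tag{14}$$

*Proof.* Let $K<\infty$ and $N_0(V)=0$. On some nonempty open set, $V_v$ does not change sign. There
$$\alpha V+vV_x+\epsilon V_{vv}\mp\kappa V_v=0,$$
and by analyticity this holds on all of $\mathbb R^2$. Every term except $vV_x$ is bounded, and $V_x$ is periodic, so $V_x=0$. The symbol $\alpha-\epsilon\xi^2\mp i\kappa\xi$ has no real zero. Hence $V=0$.

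Now let $K=\infty$. Since $V$ is symmetric about $s/2$, the antisymmetric part of the $k$-th mode of $N_0(V)$ is $ik(v-s/2)\hat V_k$. So the zeros of $N_0$ do not depend on $x$. They are exactly the symmetric extensions of the solutions of
$$\epsilon V''-\kappa|V'|+\alpha V=0,\qquad V'(0)=V'(s/2)=0.$$
This is a half-eigenvalue problem, of the kind introduced by Berestycki [2].

Take a nontrivial solution of the ODE with $V'(0)=0$. By uniqueness for the initial value problem, all zeros of $p=V'$ are simple. From each zero to the next, $\epsilon p''\mp\kappa p'+\alpha p=0$. A next zero exists only if
$$\omega^2:=\frac\alpha\epsilon-\frac{\kappa^2}{4\epsilon^2}>0,$$
and it then lies at distance $\pi/\omega$, for either sign. Thus $V'(s/2)=0$ exactly when $\omega=2\pi j/s$ for some $j\geq1$, that is, when $\alpha\in\mathcal R$.

If $\|V_n\|_{\mathcal D}=1$ and $N_0(V_n)\to0$, Lemma 1 produces a nontrivial zero. When there is none, positive homogeneity therefore gives $\|V\|_{\mathcal D}\le C_K\|N_0(V)\|$. By (2), $N-N_0$ is bounded, which proves (14). ∎

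**Lemma 6.** *Let $V,\bar V\in\mathcal D$ and $U=V-\bar V$. Let $f=N(V)+vg$ and $\bar f=N(\bar V)+v\bar g$. Then $\Gamma:=\langle f,L_VU\rangle-\langle\bar f,L_{\bar V}U\rangle$ satisfies*
$$\Gamma\ge\tfrac12\|L_VU\|^2-C\|g-\bar g\|_\infty^2-C\int_Y\big(|\bar f|+\min\{1,U_v^2\}\big)U_v^2\,dy.$$

*Proof.* We have $\Gamma=\langle f-\bar f,L_VU\rangle+\langle\bar f,(h'(V_v)-h'(\bar V_v))U_v\rangle$. By (2),
$$f-\bar f=L_VU+v(g-\bar g)+R,\qquad|R|\le C\min\{|U_v|,U_v^2\}.$$
Now apply Young's inequality. ∎

We return to Theorem 1. In Steps 1, 3 and 4, constants may also depend on $\theta$, $\phi$, the data and the time interval.

**Step 1. Finitely Many Weights.** Given $\tilde V\in C([0,T];\mathcal X_K)$, solve (6) with drift $b(\tilde V_v)$. The resulting $g(t,x)$ is Borel and bounded by $\|\phi\|_\infty\|\rho_0\|_1+\beta^{-1}$.

With this $g$, equation (5) is an ODE that is measurable in time, locally Lipschitz in $V$, and of linear growth. Its solution $V$ is therefore bounded on $[0,T]$, independently of $\tilde V$. For two inputs, Grönwall's inequality and Lemma 3(iii) give
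$$\|V^1(t)-V^2(t)\|^2\le C_K\int_0^t\|g^1-g^2\|_\infty^2dr\le C_K\int_0^t\|\tilde V^1-\tilde V^2\|^2dr.$$
So an iterate of $\tilde V\mapsto V$ is a contraction. This proves existence and uniqueness. The drift $b(V_v)$ is Lipschitz and vanishes on $\partial Y$, so Lemma 3 gives (a) and the general assertions about $\rho$.

**Step 2. Boundedness of Solutions.** For any $K\le\infty$, equation (5) puts $\dot V$ in $L^2_{loc}([0,\infty);\mathcal X_K^*)$. We may therefore test it with $V$, or with a difference of solutions. By (2), the function
$$f-L_VV=h(V_v)-V_vh'(V_v)+vg$$
is bounded. Together with (9), this gives, uniformly in $K$ and $\theta$,
$$\theta\frac d{dt}\|V\|_F^2\le-2E+C,\qquad\|V\|_{\mathcal D}\le C(\sqrt E+\|V\|+1).\tag{15}$$
For finite $K$, either (13) or (14) gives $E\ge c_K\|V\|_F^2-C_K$, and (7) follows. Lemma 3(iv) then gives the rest of (b).

Suppose now that $\phi\in C^1$. Testing (6) with smooth approximations of $\phi(x,\cdot)$ gives
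$$\partial_tg(t,x)=\int v'\,\partial_{x'}\phi(x,x')\,d\rho(t).\tag{16}$$
Thus $\|v\,\partial_tg\|\le\Lambda:=C\|\partial_{x'}\phi\|_\infty$. For finite $K$, the chain rule gives
$$\dot E+\theta\|\dot V\|_F^2\le2\Lambda\sqrt E.\tag{17}$$
Consequently
$$E(t)+\theta\int_0^t\|\dot V\|_F^2\,dr\le\big(\sqrt{E(0)}+\Lambda t\big)^2.\tag{18}$$

**Step 3. Existence for Infinitely Many Weights.** Take $V_0^K\to V_0$ as in (c). By (15) and (18), the solutions $V^K$ are bounded in $L^\infty(0,T;\mathcal D)\cap H^1(0,T;L^2)$ for every $T$.

By Lemma 1 and the Arzelà-Ascoli theorem, a subsequence satisfies $(V^K,V_v^K)\to(V,V_v)$ in $L^2\times L^2$, locally uniformly in time. Also $V^K(t)\rightharpoonup V(t)$ in $\mathcal D$ for each $t$. Let $\rho$ solve (6) with a Borel version of $b(V_v)$. Lemma 3(i), Lemma 3(iii) and dominated convergence give
$$\sup_{t\le T}\|\rho^K(t)-\rho(t)\|_1^2\le C\int_0^T\min\Big\{1,\frac{\|V_v^K-V_v\|}{r\wedge1}\Big\}dr\to0.$$
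Hence $f^K(t)\rightharpoonup f(t)$ weakly, while $L_{V^K}\psi\to L_V\psi$ strongly. Equation (5) passes to the limit for polynomials in $\mathcal X_\infty$, and then holds on $\mathcal X_\infty$ by density.

By lower semicontinuity, the limit satisfies (18) for every $t$. Its residual $f$ is weakly continuous in time, and (18) gives $\limsup_{t\downarrow0}\|f(t)\|\le\|f(0)\|$. Therefore
$$f(t)\to f(0)\quad\text{strongly in }L^2\text{ as }t\downarrow0.\tag{19}$$

**Step 4. Uniqueness for Infinitely Many Weights.** Let $(\bar V,\bar\rho)$ be the solution from Step 3. Let $(V,\rho)$ be any weak solution with the same data, and put $U=V-\bar V$. Then $\theta\frac d{dt}\|U\|_F^2=-4\Gamma$.

We split $\bar f$ into a small part and a bounded part, as in uniqueness proofs for the Navier-Stokes equations in critical spaces [12]. Given $\eta>0$, (19) provides $f_0\in L^\infty$ and $t_1\in(0,1]$ with $\|\bar f(t)-f_0\|\le\eta$ on $[0,t_1]$. By (8),
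$$\int_Y(|\bar f|+1)U_v^2\,dy\le C\eta\|U\|_{\mathcal D}^2+C(\|f_0\|_\infty+1)\|U\|\|U\|_{\mathcal D}.$$
Fix $\eta$ small. Lemma 6, inequality (9) and Grönwall's inequality then give
$$\|U(t)\|^2+\int_0^t\|U\|_{\mathcal D}^2\,dr\le C\int_0^t\|g-\bar g\|_\infty^2\,dr\qquad(t\le t_1).\tag{20}$$

Let $t_2\le t_1$ and $D=\sup_{t\le t_2}\|\rho(t)-\bar\rho(t)\|_1$. By (16), the right side of (20) is at most $Ct^3D^2$ for $t\le t_2$. Lemma 3(i), Lemma 3(iii) and (8) now give, after a dyadic decomposition,
$$D^2\le C\int_0^{t_2}\|U\|_{\mathcal D}^2\frac{dr}r\le C\sum_{n\ge0}\frac{(2^{-n}t_2)^3D^2}{2^{-n-1}t_2}\le Ct_2^2D^2.$$
For small $t_2$, this forces $D=0$, and then $U=0$ on $[0,t_2]$.

Finally, suppose that two weak solutions agree up to a maximal time $t_*<\infty$, and that one of them is the solution from Step 3. Their common value at $t_*$ lies in $\mathcal X_\infty\times\mathcal M$. Apply Step 3 to this value. Both solutions agree with the new one shortly after $t_*$, which is a contradiction.

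Uniqueness also shows that the whole sequence in Step 3 converges. This proves (c) and completes the proof of Theorem 1. ∎

### 4.2. Bounds Uniform in the Number of Weights

**Theorem 2.** *Fix $\phi\in C^1$, $\theta>0$ and $\rho_0\in\mathcal M$. Consider the estimate*
$$\|V(t)\|_{\mathcal D}\le Ce^{-ct}\|V_0\|_{\mathcal D}+C\qquad(t\ge0,\ 1\le K\le\infty,\ V_0\in\mathcal X_K),\tag{21}$$
*where $c,C$ may depend on $\phi$ and $\theta$, but not on $t$, $K$ or $V_0$. For the original scheme, (21) holds if and only if $\alpha\notin\mathcal R$. For the corrected scheme, it always holds.*

**Proof.** In the cases where (21) is asserted, either (13), or (14) with $K=\infty$, gives $E\ge c\|V\|_{\mathcal D}^2-C$ on $\mathcal X_\infty$. Put $\Psi=E+\theta\|V\|_F^2$. For finite $K$, (15) and (17) give
$$\dot\Psi\le-E+C\le-c\Psi+C.$$
Since $\Psi(0)\le C(1+\|V_0\|_{\mathcal D}^2)$, this proves (21) for finite $K$. The case $K=\infty$ follows from Theorem 1(c) and lower semicontinuity.

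Now take the original scheme with $\alpha\in\mathcal R$, and let $V^\sharp\ne0$ be a zero of $N_0$. For each $\lambda>0$, choose a finite $K$ and $V_0\in\mathcal X_K$ with $\|V_0-\lambda V^\sharp\|_{\mathcal D}\le1$. Then $E(0)$ is bounded independently of $\lambda$. By (18), $\|V(t)-V_0\|\le C_t$, again independently of $\lambda$. If (21) held, we would have
$$\lambda\|V^\sharp\|-1-C_t\le Ce^{-ct}(\lambda\|V^\sharp\|_{\mathcal D}+1)+C.$$
Divide by $\lambda$, let $\lambda\to\infty$, and then let $t\to\infty$. This gives $V^\sharp=0$, a contradiction. ∎

### 4.3. Convergence to the Mean-field Game

The original scheme has a limit as $K\to\infty$, but its basis is symmetric about $v=s/2$. This prevents it from solving the game.

**Proposition 1.** *Suppose that $\int_{\mathbb T}\phi(x,x')\,dx=0$ for all $x'$. Let $V\in\mathcal D$ be symmetric under $v\mapsto s-v$. Then, for either sign of $\sigma$ and every $\rho\in\mathcal M$,*
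$$E\ge\frac{\mathfrak Ls^3}{12\beta^2}.$$
*In particular, no $L^2$ limit of value functions of the original scheme is a solution in $\mathcal D$ of the HJB-I equation, with either sign.*

**Proof.** Average $f$ over $x$. The antisymmetric part of this average is $-(v-s/2)/\beta$. Hence $E\ge\mathfrak L\beta^{-2}\int_0^s(v-s/2)^2dv$. Symmetry is preserved under $L^2$ limits. ∎

The corrected scheme has no such obstruction.

**Theorem 3.** *Consider the corrected scheme. There are $\delta,c,C>0$ and $K_0<\infty$, depending only on the model parameters, with the following property. Let $\phi\in C^1$ satisfy $\|\phi\|_\infty\le\delta$, and let $K_0\le K\le\infty$.*

*(a) System (4) has exactly one equilibrium $(V_K^*,\rho_K^*)\in\mathcal X_K\times\mathcal P$. For every $\theta>0$, $V_0\in\mathcal X_K$ and $\rho_0\in\mathcal P$,*
$$\|V(t)-V_K^*\|+\|\rho(t)-\rho_K^*\|_1\le C_\theta(1+\|V_0\|)\,e^{-ct/(1+\theta)},$$
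*where $C_\theta$ depends only on $\theta$ and the model parameters.*

*(b) The pair $(V_\infty^*,\rho_\infty^*)$ is the unique solution of (3) with $V\in\mathcal D$ and $\rho$ a probability density. Moreover,*
$$\|V_K^*-V_\infty^*\|_{\mathcal D}+\|\rho_K^*-\rho_\infty^*\|_1\le C\inf_{\psi\in\mathcal X_K}\|V_\infty^*-\psi\|_{\mathcal D},$$
*and the right side tends to zero as $K\to\infty$.*

**Proof.** We take $\delta\le1$, and we decrease $\delta$ and increase $K_0$ finitely many times. Put $g^0=-1/\beta$, so that $\|g[\rho]-g^0\|_\infty\le\delta$ for $\rho\in\mathcal P$.

**Step 1. Stationary Densities.** Let $\bar V\in\mathcal D$. By Lemma 3(ii) and the contraction principle, the drift $b(\bar V_v)$ has a unique invariant probability measure $\Pi[\bar V]$. Lemma 3(i) gives $\|\Pi[\bar V]\|\le C$.

Write $\Pi=\Pi[\bar V]$, and let $S_{t,r}$ be the solution operator of (6) for another drift $b(V_v(t))$. With $t_j=\max\{t-j,0\}$,
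$$S_{t,0}\Pi-\Pi=\sum_{j\ge0}S_{t,t_j}\big(S_{t_j,t_{j+1}}\Pi-\Pi\big).$$
Each bracket has mass zero. By Lemma 3(iii) and (8), its squared total variation is at most $C\int_{t_{j+1}}^{t_j}\|V-\bar V\|_{\mathcal D}^2dr$. Lemma 3(ii) and Cauchy-Schwarz then give, for $\rho_0\in\mathcal P$,
$$\|S_{t,0}\rho_0-\Pi[\bar V]\|_1^2\le Ce^{-ct}+C\int_0^te^{-c(t-r)}\|V(r)-\bar V\|_{\mathcal D}^2\,dr.\tag{22}$$
Taking $V$ constant in time and letting $t\to\infty$, we obtain
$$\|\Pi[V]-\Pi[\bar V]\|_1\le C\|V-\bar V\|_{\mathcal D}.\tag{23}$$

**Step 2. Local Monotonicity.** Use the notation of Lemma 6. Lemma 4 gives $\|L_VU\|\ge c\|U\|_{\mathcal D}$. By (8), $\int|\bar f|U_v^2\le C\|\bar f\|\|U\|_{\mathcal D}^2$, and
$$\int_Y\min\{U_v^2,U_v^4\}\,dy\le\|U_v\|^{4/3}\|U_v\|_4^{4/3}\le C\|U\|^{2/3}\|U\|_{\mathcal D}^2.$$
So there is $\eta>0$, depending only on the model parameters, such that
$$\Gamma\ge c\|U\|_{\mathcal D}^2-C\|g-\bar g\|_\infty^2\qquad\text{if }\|\bar f\|\le\eta\text{ and }\|U\|_F\le\eta.\tag{24}$$

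**Step 3. Equilibria.** Let $g\in C(\mathbb T)$. By (13) and Lemma 1, the function $V\mapsto\|N(V)+vg\|$ is coercive and weakly lower semicontinuous. It therefore has a minimizer $M_K[g]$ in $\mathcal X_K$. The residual of this minimizer is orthogonal to $L_{M_K[g]}\mathcal X_K$. For $K=\infty$, Lemma 4 shows that the residual vanishes and that the minimizer is unique. Put $V^0=M_\infty[g^0]$.

Suppose that $\|g-g^0\|_\infty\le\delta$. By minimality and (13),
$$\|N(M_K[g])+vg\|+\|M_K[g]-V^0\|_{\mathcal D}\le C\Big(\delta+\inf_{\psi\in\mathcal X_K}\|V^0-\psi\|_{\mathcal D}\Big).$$
For suitable $\delta$ and $K_0$, the residual thus has norm at most $\eta$, and $\|M_K[g]-V^0\|_F\le\eta/2$. Two such minimizers have $\Gamma=0$, so (24) gives
$$\|M_K[g]-M_K[\bar g]\|_{\mathcal D}\le C\|g-\bar g\|_\infty .$$
In particular, $M_K[g]$ is unique.

By (23), the map $g\mapsto g[\Pi[M_K[g]]]$ sends the ball $\|g-g^0\|_\infty\le\delta$ to itself with Lipschitz constant $C\delta<1$. Its fixed point $g_K$ gives an equilibrium
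$$V_K^*=M_K[g_K],\qquad\rho_K^*=\Pi[V_K^*].$$
For $K=\infty$, Lemma 4 shows that the equilibria of (4) are exactly the solutions of (3).

Let $e_K$ be the infimum in (b). Minimality and (13) give $\|M_K[g_\infty]-V_\infty^*\|_{\mathcal D}\le Ce_K$. Hence
$$\|V_K^*-V_\infty^*\|_{\mathcal D}\le C\|g_K-g_\infty\|_\infty+Ce_K\le C\delta\|V_K^*-V_\infty^*\|_{\mathcal D}+Ce_K.$$
Together with (23), this proves the estimate in (b).

**Step 4. Entering a Neighborhood of the Equilibrium.** By (13) and (15), estimate (7) holds with constants independent of $K$. So there is a fixed $R$ with $\|V(t)\|_F\le R$ for $t\ge C\theta\log(1+\|V_0\|_F)$.

Rescale time so that $\theta=1$ in (5), and regard $g$ as a given input. We claim that $\tau$, $\delta$ and $K_0$ can be chosen with the following property. If $K\ge K_0$, $\|V(0)\|_F\le R$ and $\sup_t\|g(t)-g^0\|_\infty\le\delta$, then
$$\|V(t)-V^0\|_F<\eta/2\qquad\text{for some }t\le\tau.$$

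Suppose not. Then there are solutions $V_n$ of (5), with $K_n\ge n$, $\|V_n(0)\|_F\le R$ and $\|g_n-g^0\|_\infty\le1/n$, such that $\|V_n-V^0\|_F\ge\eta/2$ on $[0,n]$.

By (15), they are bounded in $L^2(0,T;\mathcal D)$ for every $T$. By (5), each individual weight is bounded in $H^1(0,T)$. Lemma 1 and a diagonal argument give a subsequence along which $V_n$ and $\partial_vV_n$ converge in $L^2(0,T;L^2)$, and the residuals converge weakly. The limit $V$ solves (5) with $K=\infty$ and $g=g^0$. It satisfies $\|V-V^0\|_F\ge\eta/2$ almost everywhere.

Since $V\in L^2(0,T;\mathcal D)\cap H^1(0,T;\mathcal D^*)$, it is continuous in $L^2$. Together with any solution of (6) for its drift, it is a weak solution of (4) with $\phi=0$. Choose $t_1$ with $V(t_1)\in\mathcal D$. By Theorem 1, inequality (18) holds from $t_1$ on, with $\Lambda=0$. Hence $\dot V\in L^2(t_1,\infty;L^2)$.

For almost every $t>t_1$, test the differentiated form of (5) with $\psi=L_V^{-1}f$. By Lemma 4, $2\|f\|^2\le C\|\dot V\|\|f\|$. Then (13) gives
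$$\|V-V^0\|_{\mathcal D}\le C\|f\|\le C\|\dot V\|.$$
The left side is bounded below, and the right side is square integrable on $(t_1,\infty)$. This contradiction proves the claim.

In the original time variable, there is therefore a time
$$t_0\le C\theta\big(1+\log(1+\|V_0\|)\big)\quad\text{with}\quad\|V(t_0)-V_K^*\|_F<\eta.\tag{25}$$

**Step 5. Exponential Convergence.** Measure time from $t_0$. Put $U=V-V_K^*$ and $d=\|\rho-\rho_K^*\|_1\le2$. As long as $\|U\|_F\le\eta$, inequality (24) gives
$$\theta\,\partial_t\|U\|_F^2+c\|U\|_{\mathcal D}^2\le C\delta^2d^2.$$
For small $\delta$, independently of $\theta$, this keeps $\|U\|_F\le\eta$ for all later times.

Let $\lambda=c'/(1+\theta)$ with $c'$ small, and put $J(t)=\int_0^te^{\lambda r}\|U\|_{\mathcal D}^2dr$. Multiply the last inequality by $e^{\lambda t}$, integrate, and use (22):
$$\theta e^{\lambda t}\|U(t)\|_F^2+\frac c2J(t)\le\theta\eta^2+C\delta^2(1+J(t)).$$
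For small $\delta$, again independently of $\theta$, the term in $J$ on the right is absorbed. A second use of (22) gives $\|U(t)\|^2+d(t)^2\le C_\theta e^{-\lambda t}$.

Combine this with (25), and use the uniform version of (7) before $t_0$. After decreasing $c$, we obtain the estimate in (a). That estimate implies uniqueness of the equilibrium, and hence uniqueness for (3). ∎

**Proposition 2.** *Consider the corrected scheme with $K=\infty$, and suppose that $b'(0)\ne0$. For the exact feedback, this means $\gamma\neq1$. Then there is a smooth kernel $\phi$ for which (4) has two distinct equilibria in $\mathcal D\times\mathcal P$.*

**Proof.** For $k>0$, put $z_\alpha=(\alpha-\mathcal T_k)^{-1}1$ and $z_0=-\mathcal T_k^{-1}1$. By (11), both have norm at most $Ck^{-2/3}$. Since $\mathcal T_k(z_\alpha-z_0)=\alpha z_\alpha$, estimate (10) gives $\|z_\alpha'-z_0'\|\le C/k$.

The equation $-ikvz_0=1+\epsilon z_0''$ shows that $kz_0\to i/v$ in distributions on $(0,s)$ as $k\to\infty$. The derivative of $1/v$ is not in $L^2$, so $k\|z_0'\|\to\infty$. We can therefore fix $k$ with $\int_0^sz_\alpha'\overline{z_0'}\,dv\ne0$.

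Let $V_\lambda=M_\infty[\lambda\cos kx]$ and $\Pi_\lambda=\Pi[V_\lambda]$. At $\lambda=0$, the value function vanishes and $\Pi_0$ is uniform. By (8), (13) and $|h(p)|\le Cp^2$, as $\lambda\to0$ we have
$$\frac{V_\lambda}\lambda\to(\alpha-\mathcal T)^{-1}(v\cos kx)=\operatorname{Re}\frac{e^{ikx}(\alpha z_\alpha-1)}{ik}\quad\text{in }\mathcal D.$$
By (23) and the bound $\|\Pi_\lambda\|\le C$, also $\Pi_\lambda\rightharpoonup\Pi_0$ in $L^2$.

Test the stationary FK equation with $\psi=e^{-ikx}\overline{z_0}$, which satisfies $\mathcal T\psi=-e^{-ikx}$. This gives
$$m_\lambda:=\int e^{-ikx}d\Pi_\lambda=\int b(\partial_vV_\lambda)\psi_v\,d\Pi_\lambda=\frac{\lambda\,\alpha\,b'(0)}{2iks}\int_0^sz_\alpha'\overline{z_0'}\,dv+o(\lambda).$$
Fix a small $\lambda\neq0$ with $m_\lambda\ne0$, and set
$$\phi(x,x')=\frac1\beta+\lambda\cos(kx)\operatorname{Re}\frac{e^{-ikx'}}{m_\lambda}.$$
Then $g[\Pi_0]=0$ and $g[\Pi_\lambda]=\lambda\cos kx$. So $(0,\Pi_0)$ and $(V_\lambda,\Pi_\lambda)$ are distinct equilibria. ∎

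## 5. Consequences for the Numerical Example

### 5.1. Model Parameters

The simulation in [13] has $\mathfrak L=2\pi$, $s=\pi/10$, $\epsilon=5\cdot10^{-4}$, $\kappa=3\pi/200$, $\alpha=1$, $\beta=2$ and $\phi(x,x')=\sin(x-x')$. For these values, $\min\mathcal R\approx1.31>\alpha$.

### 5.2. Discussion

Theorem 2 applies to this example, so the weights and the loss are eventually bounded uniformly in $K$. The apparent divergence reported in [13] therefore cannot be unbounded growth of a solution of (4).

On the other hand, Proposition 1 gives $E\ge\pi^4/24000\approx0.004$ for all $K$ and all $t$. For this example, the question in [13] about convergence to the game as $K\to\infty$ has a negative answer. We do not claim that this kernel is small enough for Theorem 3.

## 6. Conclusion

We extended the existence and uniqueness theorem for the ADP system to measure data, to the exact feedback and, for $C^1$ kernels, to infinitely many weights. For finite $K$ the weights are bounded for all time. For $C^1$ kernels, the dissipative estimate of the original scheme is uniform in $K$ exactly when $\alpha\notin\mathcal R$. For small $C^1$ kernels and large $K$, the corrected scheme converges globally at every learning rate.

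Three questions are not settled here:

1. Explicit values of $\delta$ and $K_0$, which our compactness arguments do not provide;
2. Whether solutions of the original scheme converge as $t\to\infty$;
3. The long-time behavior of the corrected scheme for large kernels.
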